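# A short proof of the linear programming formulation of arbitrage upper bounds on basket options with bid-ask spreads

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the cheapest static super-replication of a European basket option by cash, the underlying assets, and finitely many vanilla calls of the same maturity, with the assets and calls traded at bid and ask prices. Peña, Vera, and Zuluaga (2012) proved that this semi-infinite problem is equivalent to a linear program with linearly many variables and constraints. Their proof applies Farkas' Lemma on exponentially many regions and then compresses the resulting system in two stages. We obtain the same linear program, under the same assumptions, from one identity in a single real variable. The proof of equivalence uses no duality theorem and gives every auxiliary variable explicitly.

*Keywords:* Basket options, arbitrage bounds, bid-ask spreads, super-replication, linear programming

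## 1. Introduction

If a buy-and-hold portfolio pays at least as much as an option in every state, its cost bounds the price of that option in any arbitrage-free model. The infimum of such costs is the *static-arbitrage upper bound*. For a basket with positive weights, hedged by vanilla calls that trade without spreads, this bound was determined by Hobson, Laurence, and Wang (2005); see also d'Aspremont and El Ghaoui (2006). Peña, Vera, and Zuluaga (2012, Theorem 2) allowed bid-ask spreads and weights of either sign. They showed that, when the assets themselves are traded, the problem is a linear program whose numbers of variables and constraints are linear in the number of quotes. Neufeld, Papapantoleon, and Xiang (2023) later treated more general piecewise affine payoffs by cutting-plane algorithms.

The only proof of the theorem of Peña et al. that we know of is the original one. For $n$ assets with $m$ calls each, it cuts the space of asset prices into $(m+1)^n$ boxes and applies Farkas' Lemma on each box. A first claim then shows that the multipliers can be shared among the boxes. A second claim replaces the remaining exponential family of inequalities by a small one. For one call per asset and no spreads, d'Aspremont and El Ghaoui (2006) also start from such a subdivision.

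In this article we prove the theorem without the boxes, Farkas' Lemma, or either claim. The excess of a portfolio over a linear payoff is a sum of functions of one asset price each, so the assets can be examined separately. For one asset, identity (9) below relates this excess to the slack in the corresponding constraint of the linear program. Both directions of the equivalence are read off that identity.

The ingredients are standard. Minimizing a separable function one coordinate at a time is what makes separable decision rules tractable over boxes in robust and stochastic optimization (Ben-Tal, El Ghaoui, and Nemirovski (2009, Chapter 14); Georghiou, Wiesemann, and Kuhn (2015)). The same device underlies a linear program of Gao and Kleywegt (2017) for worst-case expectations with given finite marginals, restated in Eckstein, Kupper, and Pohl (2020, Corollary 3 of the arXiv version). Identity (9) is the usual certificate that an affine function is nonnegative on an interval. The linear program and the splitting of the basket payoff into two linear payoffs are due to Peña et al., whose second claim also takes a maximum asset by asset. Our contribution is to separate the assets at the outset and to write the multipliers down, after which nothing remains to be compressed.

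The argument is specific to upper bounds. Dominating a maximum of two linear payoffs means dominating both, and lying below such a maximum has no similar description. See Abou Daya, Bernard, and Vanduffel (2026) for recent work on lower bounds.

Section 2 states the problem and the results. Section 3 works through a small example. Section 4 contains the proofs.

## 2. The upper bound problem with bid and ask prices

Let $s\in\mathbb{R}^n_+$ be the vector of asset prices at maturity, and take the interest rate to be zero. Throughout, $i\in\{1,\dots,n\}$ indexes assets and $j\in\{0,\dots,m\}$ indexes strikes. The call with payoff $(s_i-K_{ij})^+$ can be bought for $\overline p_{ij}$ and sold for $\underline p_{ij}\le \overline p_{ij}$. We assume that

$$
0=K_{i0}\le K_{i1}\le\cdots\le K_{im}\qquad\text{for all } i. \tag{1}
$$

Thus the strikes are listed in order, repetitions are allowed, and the call with $j=0$ is the asset itself. Peña et al. state (1) in their Lemma 1, and their Theorem 2 inherits it.

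The basket option pays $(\omega\cdot s-\kappa)^+$, where $\omega\in\mathbb{R}^n$ and $\kappa\in\mathbb{R}$ are arbitrary. A portfolio consists of cash $z\in\mathbb{R}$, purchases $\overline y$, and sales $\underline y$, with net positions $y$. The super-replication problem is

$$
\begin{array}{ll}
\inf\limits_{z,y,\overline y,\underline y} & z+\sum\limits_{i,j}\big(\overline p_{ij}\,\overline y_{ij}-\underline p_{ij}\,\underline y_{ij}\big)\\[2mm]
\text{s.t.} & z+\sum\limits_{i,j}y_{ij}(s_i-K_{ij})^+\ge(\omega\cdot s-\kappa)^+\quad\text{for all } s\in\mathbb{R}^n_+\\[2mm]
& y=\overline y-\underline y,\qquad \overline y,\underline y\in\mathbb{R}^{n\times(m+1)}_+ .
\end{array}\tag{2}
$$

### 2.1. Super-replicating a linear payoff

We use the two sets introduced by Peña et al. For $b\in\mathbb{R}^n$ and $c\in\mathbb{R}$, let $SR(K,b,c)$ consist of the pairs $(y,z)\in\mathbb{R}^{n\times(m+1)}\times\mathbb{R}$ such that

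$$
z+\sum_{i,j}y_{ij}(s_i-K_{ij})^+\ge b\cdot s-c\qquad\text{for all } s\in\mathbb{R}^n_+. \tag{3}
$$

Let $LSR(K,b,c)$ consist of the tuples $(y,z,\gamma,\beta,\xi)$, with $\gamma\in\mathbb{R}_+^{n\times(m+1)}$, $\beta\in\mathbb{R}_+^{n\times m}$, and $\xi\in\mathbb{R}^n$, such that

$$
\sum_{k=0}^{j}y_{ik}-b_i=\gamma_{ij}-\beta_{ij}\qquad\text{for all } i,j, \tag{4a}
$$

$$
\sum_{k=0}^{j}K_{ik}y_{ik}\le\xi_i+K_{ij}\gamma_{ij}-K_{i,j+1}\beta_{ij}\qquad\text{for all } i,j, \tag{4b}
$$

$$
\sum_{i=1}^n\xi_i\le z+c. \tag{4c}
$$

The variable $\beta_{ij}$ exists only for $j<m$. Here and below, *any term containing $\beta_{im}$ is read as zero*. With this convention, (4a)–(4c) is exactly system (5) of Peña et al., written in coordinates.

**Lemma 1** (Peña et al. (2012)). *Assume (1), and let $b\in\mathbb{R}^n$ and $c\in\mathbb{R}$. Then $SR(K,b,c)$ is the projection of $LSR(K,b,c)$ onto the variables $(y,z)$.*

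The lemma leads to the linear program

$$
\begin{array}{ll}
\min\limits_{z,y,\overline y,\underline y,\gamma,\beta,\xi,\tilde\gamma,\tilde\beta,\tilde\xi} & z+\sum\limits_{i,j}\big(\overline p_{ij}\,\overline y_{ij}-\underline p_{ij}\,\underline y_{ij}\big)\\[2mm]
\text{s.t.} & (y,z,\gamma,\beta,\xi)\in LSR(K,\omega,\kappa)\\
& (y,z,\tilde\gamma,\tilde\beta,\tilde\xi)\in LSR(K,0,0)\\
& y=\overline y-\underline y,\qquad \overline y,\underline y\in\mathbb{R}^{n\times(m+1)}_+ .
\end{array}\tag{5}
$$

If $N=n(m+1)$ is the number of quoted instruments, then (5) has $7N+1$ variables and, apart from sign restrictions, $5N+2$ constraints.

**Theorem 2** (Peña et al. (2012)). *Assume (1), and let $\omega\in\mathbb{R}^n$ and $\kappa\in\mathbb{R}$. A portfolio $(z,y,\overline y,\underline y)$ is feasible for (2) if and only if it extends to a feasible point of (5). The two problems have the same optimal value and the same optimal portfolios.*

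**Remark 1.** The quotes need not be free of arbitrage, so the common value may be $-\infty$. When the value is finite it is attained, as for every linear program. Since the feasible portfolios coincide, the equivalence also holds after adding transaction costs or position constraints to both problems.

The proof shows, in addition, that $\gamma$ and $\beta$ can be eliminated. This reduces the number of auxiliary variables in (5) from $4N$ to $2n$.

**Corollary 3.** *Assume (1). Then $(y,z)\in SR(K,b,c)$ if and only if there is $\xi\in\mathbb{R}^n$ such that, for all $i,j$,*

$$
\xi_i+\sum_{k=0}^{j}y_{ik}(K_{ij}-K_{ik})\ge b_iK_{ij},\qquad
\sum_{k=0}^{m}y_{ik}\ge b_i,\qquad
\sum_{\ell=1}^n\xi_\ell\le z+c. \tag{6}
$$

In financial terms, the amount $z+c$ is divided into one reserve $\xi_i$ per asset. Each reserve, together with the calls on its asset, must cover the payoff $b_is_i$. It suffices to check this at the strikes and to check the slope beyond the last strike.

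## 3. A numerical example

This section is only an illustration and is not used in the proofs. Consider the payoff $(s_1-s_2)^+$, so that $\omega=(1,-1)$ and $\kappa=0$, with the following quotes.

| | Asset (bid / ask) | Call with strike 10 (bid / ask) |
|---|---|---|
| $i=1$ | 9.9 / 10.1 | 0.9 / 1.1 |
| $i=2$ | 9.9 / 10.1 | 1.9 / 2.1 |

Hold $z=10$ in cash, buy one call on each asset, and sell one unit of asset 2. This costs $10+1.1+2.1-9.9=3.3$.

Section 4.1 constructs the auxiliary variables from the excess $f_i(t)$ of the positions in asset $i$ over $b_it$. The variables $\gamma$ and $\beta$ are the positive and negative parts of the slopes of $f_i$, and $\xi_i=-\inf f_i$. Here this gives:

| $b$ | $i$ | $f_i(t)$ | $(\gamma_{i0},\gamma_{i1})$ | $\beta_{i0}$ | $\xi_i$ |
|---|---|---|---|---|---|
| $\omega$ | 1 | $(t-10)^+-t$ | $(0,0)$ | 1 | 10 |
| $\omega$ | 2 | $(t-10)^+$ | $(0,1)$ | 0 | 0 |
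| $0$ | 1 | $(t-10)^+$ | $(0,1)$ | 0 | 0 |
| $0$ | 2 | $(t-10)^+-t$ | $(0,0)$ | 1 | 10 |

For both values of $b$, conditions (4a)–(4c) hold with equality, so the portfolio is feasible.

It is also optimal. Give probability $1/2$ to each of the scenarios $s=(12.2,\,5.6)$ and $s=(7.8,\,14.2)$. The two assets have expected payoffs $10$ and $9.9$, and the two calls have expected payoffs $1.1$ and $2.1$. All four values lie within the quotes, so every portfolio costs at least its expected payoff. For a super-replicating portfolio, that expected payoff is at least $(12.2-5.6)/2=3.3$.

## 4. Proofs

### 4.1. Proof of Lemma 1

Fix $(y,z)$, and for $t\ge0$ put

$$
f_i(t):=\sum_{k=0}^m y_{ik}(t-K_{ik})^+-b_it .
$$

Then (3) says that

$$
z+c+\sum_{i=1}^n f_i(s_i)\ge0\qquad\text{for all } s\in\mathbb{R}^n_+. \tag{7}
$$

Let $I_{ij}:=[K_{ij},K_{i,j+1}]$ for $j<m$, and let $I_{im}:=[K_{im},\infty)$. Write $a_{ij}$ for the left side of (4a). By (1), the intervals $I_{i0},\dots,I_{im}$ cover $\mathbb{R}_+$, and

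$$
f_i(t)=a_{ij}\,t-\sum_{k=0}^{j}K_{ik}y_{ik}\qquad\text{for } t\in I_{ij}. \tag{8}
$$

Given $\gamma,\beta,\xi$, let $\sigma_{ij}$ be the right side of (4b) minus its left side. Whenever (4a) holds, substituting $a_{ij}=\gamma_{ij}-\beta_{ij}$ in (8) gives

$$
f_i(t)+\xi_i=\sigma_{ij}+\gamma_{ij}\,(t-K_{ij})+\beta_{ij}\,(K_{i,j+1}-t)\qquad\text{for } t\in I_{ij}. \tag{9}
$$

*Suppose that $(y,z,\gamma,\beta,\xi)\in LSR(K,b,c)$.* All three terms on the right of (9) are nonnegative, so $f_i\ge-\xi_i$ on $\mathbb{R}_+$. Summing over $i$ and using (4c) gives (7).

*Conversely, suppose that (7) holds.* Fixing all coordinates but one shows that each $f_i$ is bounded below. In particular, its slope $a_{im}$ on the unbounded interval $I_{im}$ is nonnegative. Define

$$
\xi_i:=-\inf_{t\ge0}f_i(t),\qquad \gamma_{ij}:=(a_{ij})^+,\qquad \beta_{ij}:=(-a_{ij})^+ .
$$

Then $\gamma,\beta\ge0$, we have $\beta_{im}=0$ as the convention requires, and (4a) holds. Taking the infimum in (7) over $s_1,\dots,s_n$ in turn gives (4c).

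For (4b), evaluate (9) at $t=K_{ij}$ if $a_{ij}\ge0$, and at $t=K_{i,j+1}$ if $a_{ij}<0$ (which forces $j<m$). In either case the last two terms of (9) vanish. Hence $\sigma_{ij}=f_i(t)+\xi_i\ge0$, which is (4b). $\square$

### 4.2. Proof of Theorem 2

Since $(\omega\cdot s-\kappa)^+=\max\{\omega\cdot s-\kappa,\,0\}$, the first constraint of (2) holds exactly when $(y,z)$ belongs to both $SR(K,\omega,\kappa)$ and $SR(K,0,0)$. By Lemma 1, this happens exactly when there are auxiliary variables satisfying the first two constraints of (5). The objective and the remaining constraints are the same in both problems, and they do not involve the auxiliary variables. $\square$

### 4.3. Proof of Corollary 3

By (8), the conditions in (6) are $f_i(K_{ij})+\xi_i\ge0$, $a_{im}\ge0$, and (4c). The converse part of Section 4.1 shows that they hold, with $\xi_i=-\inf f_i$, whenever $(y,z)\in SR(K,b,c)$.

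Now let $\xi$ satisfy (6), and define $\gamma,\beta$ as in Section 4.1. Then (4a) and (4c) hold. The verification of (4b) used $f_i(t)+\xi_i\ge0$ only at strikes $t$, so it applies unchanged. Thus $(y,z,\gamma,\beta,\xi)\in LSR(K,b,c)$, and Lemma 1 gives $(y,z)\in SR(K,b,c)$. $\square$
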